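# ON COLUMN-AND-CONSTRAINT GENERATION WITHOUT CONSTRAINT QUALIFICATIONS: $n+1$ PAIRS OF TOLERANCES SUFFICE FOR TAME ROBUST BILEVEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded two-stage robust problems with decision-dependent uncertainty and an optimistic follower, who may be nonconvex and mixed-integer. On such problems, column-and-constraint generation can converge to a wrong value. We propose to impose several pairs of tolerances, of very different sizes, at the same time. For continuous data, we determine the limit of the relaxation with $k$ pairs. It is the closure of the true feasible set if and only if a topological invariant, the depth, is at most $k$. For tame data, which include finite maxima of real-analytic functions, the depth is at most $n+1$, where $n$ counts the continuous first-stage variables in the constraints of the follower and of the uncertainty set. This bound is attained by mixed-integer linear problems. For tame data, the resulting algorithm approximates the true optimal value to any small accuracy $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ iterations, once one parameter exceeds a threshold. The threshold and the polynomial depend on the instance. No convexity, constraint qualification, complete recourse, or closedness is assumed. For rational mixed-integer linear data, tolerances of polynomial encoding length suffice. Finally, on $C^\infty$ instances of depth at most $k$, no deterministic finite-precision method can use fewer than the $2k$ nested limits that ours uses.

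*2020 Mathematics Subject Classification.* 90C47, 90C31, 90C34, 03C64.

*Key words and phrases.* Column-and-constraint generation, Robust bilevel optimization, Decision-dependent uncertainty, Nonconvex follower, Error bounds, O-minimal structures.

## 1. INTRODUCTION

In two-stage robust optimization, a leader fixes a decision $x$, an adversary picks a scenario $u$, and a recourse decision $y$ follows. We allow the scenarios to depend on $x$, and we require $y$ to be optimal for a follower. The problem reads

$$v^* := \inf_{x\in X}\ \sup_{u\in U(x)}\ \inf_{y\in Y(x,u)} f(x,y,u), \tag{1}$$

where

$$\begin{aligned}
X &:= \{x\in\bar X : p(x)\le 0\},\\
U(x) &:= \{u\in\bar U : q(x,u)\le 0\},\\
F(x,u) &:= \{y\in\bar Y : g(x,y,u)\le 0\},\\
Y(x,u) &:= \Big\{y\in \operatorname*{arg\,min}_{z\in F(x,u)} h(x,z,u) : G(x,y,u)\le 0\Big\}.
\end{aligned}$$

The sets $\bar X$, $\bar U\subseteq\mathbb R^{n_u}$ and $\bar Y$ are bounded boxes in which some variables may be integer. Scalar constraint functions suffice, because a finite system of inequalities and equations can be written with one maximum. Special cases include two-stage robust problems ($g=h=0$) and optimistic bilevel problems ($\bar U$ a singleton). We call a first-stage variable *linking* if $g$ or $q$ depends on it. Throughout, $n$ is the number of continuous linking variables.

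Column-and-constraint generation (CCG), due to Zeng and Zhao (2013) and related to the method of Blankenship and Falk (1976), alternates between a master problem over finitely many scenarios and a search for a violated scenario. Variants for decision-dependent uncertainty and for linear followers are given by Zeng and Wang (2022) and by Lefebvre and Thürauf (2026). Our starting point is the convergence theory of Lefebvre (2026). It assumes a fixed uncertainty set and an outer semicontinuous recourse map. It covers convex followers under complete recourse together with either Slater's condition and strict convexity, or a weakly analytic right-hand-side structure. Nonconvex recourse, decision-dependent uncertainty, and error bounds are listed there as future work.

Without outer semicontinuity, the algorithm itself fails. Let $X=U(x)=[0,1]$ and $f=y$, and let the follower maximize $y\in\{0,1\}$ subject to $y+|x-u|\le 1$. The follower chooses $y=1$ exactly when $u=x$, so $v^*=1$. Yet every master problem has value $0$, because $x$ can avoid finitely many scenarios. No choice of separation problem repairs this.

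The difficulty is familiar in bilevel and generalized semi-infinite optimization, where it is usually excluded by assumption. The global methods of Mitsos et al. (2008) and Mitsos and Tsoukalas (2015) rely on Slater-type conditions. Mixed-integer bilevel solvers commonly assume $n=0$; see Fischetti et al. (2017). Royset (2026) proves convergence of a lifted formulation, without rates, under calmness of the follower's value function. Beck et al. (2023) show that any fixed feasibility tolerance can lead to arbitrarily wrong solutions. Exact methods exist for special data, such as parametric integer programming (Köppe et al. 2010) and quantifier elimination (Basu et al. 2006). We know of no CCG or discretization method that converges to $v^*$ for all polynomial data, let alone for all analytic data.

We give such a method. It uses a pair of tolerances $(\delta,\eta)$. The leader may violate its requirements by $\delta$, while scenarios and competing follower decisions may violate their constraints by less than $\eta$. One pair is not enough, however it is tuned. We therefore make the pair a part of the scenario and test each first-stage decision at several scales. Our contributions are the following.

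- (i) For continuous data, we determine the limit of the relaxation with $k$ pairs as the tolerances vanish one after another. It is the closure of the feasible set if and only if the *depth* of the problem is at most $k$ (Theorem 2).
- (ii) For tame data, for instance finite maxima of real-analytic functions, the depth is at most $n+1$. The relaxation with $n+1$ sufficiently separated pairs satisfies a Hölder error bound with respect to the true feasible set (Theorem 3).
- (iii) For tame data, a large enough exponent $N$, and small $\varepsilon$, our algorithm stops after $\mathrm{poly}(1/\varepsilon)$ iterations. It detects infeasibility, or it returns $v^*$ up to $\varepsilon$ and a point within $\varepsilon$ of an exactly feasible, $2\varepsilon$-optimal decision (Theorem 4). If a solution exists and $N$ is large, all accumulation points of a zero-tolerance variant are solutions (Theorem 5). For rational mixed-integer linear data, valid tolerances of polynomial encoding length can be fixed in advance (Theorem 6).
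- (iv) The number of tolerances is optimal in two senses. On one mixed-integer linear instance, every choice of $n$ pairs with $\eta\le\delta$ gives a wrong value (Theorem 7). On $C^\infty$ instances of depth at most $k$, every deterministic finite-precision method needs $2k$ nested limits. Without a bound on the depth, no finite number of limits suffices (Theorem 8).

For general tame data, the threshold for $N$ and the degree of the polynomial depend on the instance, and we do not bound them.

Several ideas come from other fields. Gabrielov and Vorobjov (2009) use $\dim+1$ interleaved pairs of small parameters to approximate definable sets by compact sets, in order to bound their homology. The set that our relaxation removes resembles their construction. The depth is a Cantor–Bendixson-type rank, like those of Kechris and Louveau (1990). Counting nested limits follows Hansen (2011), and the number $2k$ parallels the result of Cenzer and Mauldin (1982) on derived sets. Bolte et al. (2024) use Whitney's theorem to build pathological smooth bilevel problems and note that non-Borel sets can arise. We use the same device in Section 6.

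## 2. PRELIMINARIES

All distances refer to the maximum norm. Two sets are *$\varepsilon$-close* if every point of either set is at distance less than $\varepsilon$ from some point of the other. The empty set is $\varepsilon$-close only to itself.

We call $A\subseteq(0,1)^m$ *large* if, for all sufficiently small $r_1$, for all sufficiently small $r_2$, …, for all sufficiently small $r_m$, we have $r\in A$. Each threshold may depend on the preceding coordinates. A statement holds *for $1\gg r_1\gg\dots\gg r_m$* if it holds on a large set. By induction on $m$, large sets are non-empty and finite intersections of large sets are large. Such a statement also remains true if each $r_i$ is multiplied by a positive constant.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^d$, called *definable*, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products, and projections. Its members in $\mathbb R$ are finite unions of points and intervals.

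A function is definable if its graph is. Every set described by a first-order formula in definable sets is definable. The structure is *polynomially bounded* if every definable $\phi:\mathbb R\to\mathbb R$ grows at most polynomially at infinity. The restrictions of real-analytic functions to compact boxes generate such a structure; see van den Dries and Miller (1996). We set $\dim\emptyset=-\infty$ and use the following known facts.

**Theorem 1.** *In any o-minimal structure, the following statements hold.*

- i. *If $V\neq\emptyset$ and $\phi:V\to\mathbb R$ are definable, then the set of discontinuity points of $\phi$ has dimension less than $\dim V$.*
- ii. *A definable set covered by countably many definable sets of dimension less than $d$ has dimension less than $d$.*
- iii. *Let the structure be polynomially bounded and let $\phi:V\times(0,1)\to\mathbb R$ be definable. There is a finite set $\Gamma\subseteq\mathbb R$ such that, for each $v\in V$, either $\phi(v,s)=0$ for all small $s$, or $\phi(v,s)/s^\gamma$ has a finite nonzero limit as $s\downarrow0$ for some $\gamma\in\Gamma$.*

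Item i follows from cell decomposition and the inequality $\dim(\operatorname{cl}C\setminus C)<\dim C$; see van den Dries (1998, Chapters 3 and 4). Item ii follows from Baire's theorem, since a definable set of dimension at least $d$ has a coordinate projection with interior in $\mathbb R^d$. Item iii is the piecewise uniform asymptotics theorem of Miller (1994). It turns nested limits into a single limit.

**Lemma 1.** *Let $A\subseteq(0,1)^m$ be large and definable in a polynomially bounded o-minimal structure. Then there is an integer $N\ge2$ such that $A$ contains*

$$C^m_N:=\{r\in(0,1)^m : r_1\le 1/N,\ \ r_{i+1}\le r_i^N \text{ for } i<m\}.$$

*Proof.* The case $m=1$ is the definition. For $m\ge2$, consider the definable function

$$\phi(r_1,\dots,r_{m-1}):=\sup\{t\in[0,1] : (r_1,\dots,r_{m-1},s)\in A\text{ for all }s\in(0,t)\}.$$

Since $A$ is large, so is $\{\phi>0\}$. Apply Theorem 1.iii with $r_{m-1}$ as the last variable, and let $K$ be an integer larger than all exponents in $\Gamma$. For fixed $r_1,\dots,r_{m-2}$, if $\phi>0$ for all small $r_{m-1}$, then $\phi>r_{m-1}^K$ for all small $r_{m-1}$. Hence the definable set $\{\phi>r_{m-1}^K\}$ is large. By induction, it contains some $C^{m-1}_{N'}$. The claim follows with $N=\max\{N',K\}$. $\square$

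## 3. THE TOLERANCE HIERARCHY

This section is purely topological. A *box* is a non-empty finite product of compact intervals and bounded integer ranges.

**Standing Assumption.** *The sets $\bar X$, $\bar U$ and $\bar Y$ are boxes, the functions $f,G,g,h,p,q$ are continuous, and $0\le f\le 1$.*

The bounds on $f$ are a normalization. Let $\xi(x)$ denote the supremum in (1), with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. We write $w=(x_0,x)$ and set

$$W:=[0,1]\times\bar X,\qquad E:=\{w\in W : x\in X,\ \xi(x)\le x_0\}.$$

We call $E$ the feasible set. It need not be closed. With $\operatorname{val}K:=\inf\{x_0:w\in K\}$, we have $v^*=\operatorname{val}E$. Each set $Y(x,u)$ is compact, so the inner infimum in (1) is attained whenever it is finite.

**Definition 1.** *Let $\delta,\eta>0$. A point $y\in\bar Y$ is a $(\delta,\eta)$-response to $(w,u)$ if*

$$\max\{f(x,y,u)-x_0,\ G(x,y,u),\ g(x,y,u)\}\le\delta \tag{2}$$

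*and*

$$h(x,y,u)\le h(x,z,u)+\delta\quad\text{for all }z\in\bar Y\text{ with }g(x,z,u)<\eta. \tag{3}$$

*The set $S(\delta,\eta)$ consists of all $w\in W$ such that $p(x)\le\delta$ and $(w,u)$ has a $(\delta,\eta)$-response for every $u\in\bar U$ with $q(x,u)<\eta$.*

The constraint $g$ thus receives one tolerance for the response $y$ and another for its competitors $z$. To obtain a separation value function in the sense of Lefebvre (2026), we suppress the arguments $x$ and $u$ of the data and put

$$\begin{aligned}
\Psi_{\delta,\eta}(w,y,u)&:=\max\Big\{f(y)-x_0-\delta,\ G(y)-\delta,\ g(y)-\delta,\ \max_{z\in\bar Y}\min\{h(y)-h(z)-\delta,\ \eta-g(z)\}\Big\},\\
\Phi_{\delta,\eta}(w,u)&:=\max\Big\{p-\delta,\ \min\big\{\eta-q,\ \min_{y\in\bar Y}\Psi_{\delta,\eta}(w,y,u)\big\}\Big\},\\
R_{\delta,\eta}(w)&:=\max_{u\in\bar U}\Phi_{\delta,\eta}(w,u).
\end{aligned}$$

All extrema are taken over fixed compact sets, so these functions are continuous. We have $S(\delta,\eta)=\{R_{\delta,\eta}\le0\}$, which is compact. Moreover, $R_{\delta,\eta}$ is non-increasing in $\delta$ and non-decreasing in $\eta$, and it satisfies

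$$R_{\delta+s,\eta-s}=R_{\delta,\eta}-s. \tag{4}$$

The *violation* of $w\in W$ is the finite number

$$\theta(w):=\inf\{\delta>0 : w\in S(\delta,\eta)\text{ for some }\eta>0\}.$$

**Lemma 2.** *For $w\in W$ and $\delta>0$, the following statements hold.*

- i. *If $w\in S(\delta,\eta)$ for some $\eta>0$, then $\theta(w)\le\delta$.*
- ii. *If $\theta(w)<\delta$, then $R_{\delta,\eta}(w)<0$ for all small $\eta>0$.*
- iii. *We have $\theta(w)=0$ if and only if $w\in E$.*

*Proof.* Item i is the definition. For item ii, choose $\delta'<\delta$ and $\eta'>0$ with $R_{\delta',\eta'}(w)\le0$, and let $s:=\min\{\delta-\delta',\eta'/2\}$. For $\eta\le\eta'/2$, monotonicity and (4) give $R_{\delta,\eta}(w)\le R_{\delta'+s,\eta'-s}(w)\le-s$.

For item iii, first let $\theta(w)=0$. Then $w\in S(1/i,\eta_i)$ for all $i\in\mathbb N$ and suitable $\eta_i>0$. In particular, $x\in X$. Fix $u\in U(x)$. Since $q(x,u)\le0<\eta_i$, there are $(1/i,\eta_i)$-responses $y_i$, and a subsequence converges to some $y$. Every $z\in F(x,u)$ is a competitor in (3) for every $i$. Passing to the limit in (2) and (3) gives $y\in Y(x,u)$ and $f(x,y,u)\le x_0$. Hence $w\in E$.

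Conversely, let $w\in E$ and $\delta>0$, and suppose that $w\notin S(\delta,1/i)$ for all $i$. Then there are scenarios $u_i$ with $q(x,u_i)<1/i$ that have no $(\delta,1/i)$-response. Along a subsequence, $u_i\to u\in U(x)$. Choose $y\in Y(x,u)$ with $f(x,y,u)\le x_0$. For large $i$, this $y$ satisfies (2) at $u_i$, so it must violate (3). Thus there are $z_i\in\bar Y$ with

$$g(x,z_i,u_i)<1/i,\qquad h(x,y,u_i)>h(x,z_i,u_i)+\delta.$$

An accumulation point $z$ lies in $F(x,u)$ and satisfies $h(x,z,u)\le h(x,y,u)-\delta$. This contradicts the optimality of $y$. Hence $\theta(w)\le\delta$ for every $\delta>0$. $\square$

The order $\eta\le\delta$ cannot be reversed.

**Example 1.** Let $\bar U=[0,1]$, $\bar Y=\{0,1\}$, $h=-y$ and $g=y-u$, and let all other data vanish. Then $E=W$. For $\delta<\eta<1$, choose $u$ with $\delta<1-u<\eta$. The point $y=1$ violates (2), and $y=0$ violates (3) with $z=1$. Hence $S(\delta,\eta)=\emptyset$.

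Lemma 2 shows that one pair of tolerances tests each *fixed* point correctly in the limit. An algorithm, however, may move $w$ as the tolerances shrink, and $\theta$ can tend to zero along a sequence that stays far from $E$. The next definition measures how often this can be repeated.

**Definition 2 (Depth).** *Let $\phi:K\to[0,\infty)$ be a function on a compact metric space. Set $D^0(\phi):=K$ and*

$$D^{k+1}(\phi):=\bigcap_{\delta>0}\operatorname{cl}\{v\in D^k(\phi):\phi(v)<\delta\}.$$

*The depth of $\phi$ is the least $k\ge1$ with $D^k(\phi)=\operatorname{cl}\phi^{-1}(0)$, or $\infty$ if there is none. The depth of Problem (1) is the depth of $\theta$, and we write $D^k:=D^k(\theta)$.*

Thus $D^{k+1}(\phi)$ consists of the limits of sequences in $D^k(\phi)$ along which $\phi$ tends to zero. These sets are compact and decreasing, and they contain $\operatorname{cl}\phi^{-1}(0)$.

A *ladder with $k$ rungs* is a vector $\lambda=(\delta_1,\eta_1,\dots,\delta_k,\eta_k)$ of positive numbers. It is *admissible* if $\eta_j\le\delta_j<1$ for all $j$. We define

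$$S(\lambda):=\bigcap_{j=1}^k S(\delta_j,\eta_j).$$

Each rung performs exactly one step of Definition 2.

**Theorem 2.** *Let $k\ge1$ and $\varepsilon>0$. Then $S(\lambda)$ and $D^k$ are $\varepsilon$-close for*

$$1\gg\delta_1\gg\eta_1\gg\dots\gg\delta_k\gg\eta_k.$$

*Consequently, $S(\lambda)$ converges to $\operatorname{cl}E$ in this sense if and only if Problem (1) has depth at most $k$.*

*Proof.* We prove two claims by induction on $k$. Both are trivial for $k=0$, where $S(\lambda)=D^0=W$.

(a) If a compact set $K\subseteq W$ misses $D^k$, then it misses $S(\lambda)$ for a large set of $\lambda$.

(b) If a relatively open set $O\subseteq W$ meets $D^k$, then it meets $S(\lambda)$ for a large set of $\lambda$.

For (a), the infimum of $\theta$ over $K\cap D^{k-1}$ is positive. Otherwise, a minimizing sequence would accumulate at a point of $K\cap D^k$. Let $\delta_1$ be smaller than this infimum and let $\eta_1$ be arbitrary. By Lemma 2.i, the compact set $K\cap S(\delta_1,\eta_1)$ misses $D^{k-1}$. Apply the induction hypothesis to this set and the remaining $k-1$ rungs.

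For (b), let $\delta_1$ be arbitrary. Since $O$ meets $D^k$, there is $w\in O\cap D^{k-1}$ with $\theta(w)<\delta_1$. By Lemma 2.ii, for all small $\eta_1$, the open set $O\cap\{R_{\delta_1,\eta_1}<0\}$ contains $w$. This set is contained in $S(\delta_1,\eta_1)$ and meets $D^{k-1}$. Apply the induction hypothesis to it and the remaining rungs.

Now use (a) with $K=\{w:\operatorname{dist}(w,D^k)\ge\varepsilon\}$, which is $W$ if $D^k=\emptyset$. Use (b) with finitely many open balls of radius $\varepsilon/2$ that are centered in $D^k$ and cover it. Intersecting the resulting large sets proves the first statement. The second follows because two compact sets that are $\varepsilon$-close for all $\varepsilon>0$ are equal. $\square$

**Remark 1.** If $U(\cdot)$ and $F$ are inner semicontinuous on $\bar X$ and $\bar X\times\bar U$, then $D^1=E$. Indeed, let $w_i\to w$ with $\theta(w_i)\to0$. The first part of the proof of Lemma 2.iii applies after approximating $u$ by $u_i\in U(x_i)$ and $z$ by $z_i\in F(x_i,u_i)$. In particular, when $X$ and $U$ are boxes, the bilevel problems of Lefebvre (2026, Section 7) have depth one.

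## 4. THE CCG ALGORITHM AND ITS FINITE TERMINATION

Let $\lambda$ be an admissible ladder with $k$ rungs. The algorithm may use any continuous functions $\Phi_j$ with

$$|\Phi_j-\Phi_{\delta_j,\eta_j}|\le\eta_j/8\quad\text{on }W\times\bar U,\qquad j=1,\dots,k. \tag{5}$$

The exact choice $\Phi_j=\Phi_{\delta_j,\eta_j}$ is allowed. Condition (5) also permits uniform errors of size $\eta_j/16$ in the data. Alternatively, it permits replacing $\bar Y$ by a fine finite grid, which makes all subproblems single-level.

Each rung has its own finite scenario set $U_j\subseteq\bar U$. The master problem is

$$\min_{w\in W}\ x_0\quad\text{s.t.}\quad \Phi_j(w,u)\le0\quad\text{for all }u\in U_j,\ j=1,\dots,k. \tag{6}$$

With the exact choice, each pair $(j,u)$ contributes a column $y_{j,u}$, which must be a $(\delta_j,\eta_j)$-response unless $q(x,u)\ge\eta_j$. The same scenario may receive different responses on different rungs.

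**Algorithm 1** CCG with a ladder of tolerances

1. **Input:** An admissible ladder $\lambda$ and functions $\Phi_1,\dots,\Phi_k$ satisfying (5).
2. Set $U_j\leftarrow\emptyset$ for all $j$, and set $t\leftarrow1$.
3. If (6) is infeasible, **return** "infeasible". Otherwise, let $w^t$ be a solution.
4. For each $j$, compute a maximizer $u_j^t$ of $\Phi_j(w^t,\cdot)$ over $\bar U$, with value $v_j^t$.
5. If $v_j^t\le\eta_j/2$ for all $j$, **return** $w^t$.
6. Add $u_j^t$ to $U_j$ for every $j$ with $v_j^t>\eta_j/2$. Set $t\leftarrow t+1$ and **go to** Line 3.

All subproblems have continuous data on compact sets, so the algorithm is well-posed. Its output is bracketed by the ladders

$$\lambda^-:=(\delta_j/2,\ 2\eta_j)_{j=1}^k,\qquad \lambda^+:=(2\delta_j,\ \eta_j/4)_{j=1}^k.$$

The iteration bound below is the packing argument of Mutapcic and Boyd (2009) and Lefebvre (2026, Theorem 3).

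**Proposition 1.** *The following statements hold.*

- i. *Algorithm 1 terminates. If the data are $L$-Lipschitz, the number of iterations is at most $1+\sum_{j}(1+8L\operatorname{diam}(\bar U)/\eta_j)^{n_u}$.*
- ii. *Every point of $S(\lambda^-)$ is feasible for every master problem.*
- iii. *If $v_j^t\le\eta_j/2$, then $w^t\in S(2\delta_j,\eta_j/4)$. In particular, a returned point lies in $S(\lambda^+)$.*

*Proof.* Fix $j$ and write $(\delta,\eta)=(\delta_j,\eta_j)$. Suppose that $u^t_j$ is added while $u$ already belongs to $U_j$. Then $\Phi_j(w^t,u)\le0$ and $\Phi_j(w^t,u_j^t)>\eta/2$. By (5),

$$\Phi_{\delta,\eta}(w^t,u_j^t)-\Phi_{\delta,\eta}(w^t,u)>\eta/4.$$

By uniform continuity, the points of $U_j$ are pairwise more than some fixed $\sigma>0$ apart. Covering $\bar U$ by cubes of side $\sigma$ gives $|U_j|\le(1+\operatorname{diam}(\bar U)/\sigma)^{n_u}$. For $L$-Lipschitz data, $\Phi_{\delta,\eta}(w,\cdot)$ is $2L$-Lipschitz, and we may take $\sigma=\eta/(8L)$. Every iteration but the last adds a scenario, which proves item i.

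Let $w\in S(\delta/2,2\eta)$. Since $\eta\le\delta$, monotonicity and (4) give

$$R_{\delta,\eta}(w)\le R_{\delta/2+\eta/8,\,2\eta-\eta/8}(w)\le-\eta/8.$$

Together with (5), this proves item ii.

If $v_j^t\le\eta/2$, then $R_{\delta,\eta}(w^t)\le5\eta/8$. Hence

$$R_{2\delta,\eta/4}(w^t)\le R_{\delta+3\eta/4,\,\eta-3\eta/4}(w^t)\le-\eta/8,$$

which proves item iii. $\square$

We measure the output against the original problem, with exact feasibility and exact follower optimality.

**Definition 3.** *A run solves Problem (1) to accuracy $\varepsilon$ if it reports "infeasible" when $E=\emptyset$, and otherwise returns $(x_0,x)$ such that, for some $\hat x\in X$,*

$$|x_0-v^*|\le\varepsilon,\qquad\|x-\hat x\|\le\varepsilon,\qquad\xi(\hat x)\le v^*+2\varepsilon.$$

**Lemma 3.** *If $S(\lambda^-)$ and $S(\lambda^+)$ are both $\varepsilon$-close to $E$, then Algorithm 1 solves Problem (1) to accuracy $\varepsilon$.*

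*Proof.* If the algorithm reports "infeasible", then $S(\lambda^-)=\emptyset$ by Proposition 1.ii, so $E=\emptyset$. Otherwise, it returns some $w\in S(\lambda^+)$, and there is $\hat w\in E$ with $\|w-\hat w\|<\varepsilon$. Proposition 1.ii gives $x_0\le\operatorname{val}S(\lambda^-)\le v^*+\varepsilon$. Therefore

$$v^*\le\xi(\hat x)\le\hat x_0\le x_0+\varepsilon\le v^*+2\varepsilon.\qquad\square$$

A set that is $\varepsilon$-close to $\operatorname{cl}E$ is $\varepsilon$-close to $E$. Theorem 2 and Lemma 3 thus give the following result for continuous data.

**Corollary 1.** *Let Problem (1) have depth at most $k$ and let $\varepsilon>0$. Then Algorithm 1 solves it to accuracy $\varepsilon$ for $1\gg\delta_1\gg\eta_1\gg\dots\gg\delta_k\gg\eta_k$.*

## 5. CONVERGENCE FOR TAME DATA

We now bound the depth and remove the nested limits. We call the data *tame* if the following assumption holds.

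**A5.1.** *The functions $f,G,g,h,p,q$ are $L$-Lipschitz and definable in one polynomially bounded o-minimal structure.*

This holds whenever each function is built by finitely many maxima and minima from functions that are real-analytic near the convex hull of its domain. Nothing is required of the maps $U(\cdot)$, $F$ and $Y$. They may be discontinuous and may have empty or nonconvex values.

**Theorem 3 (Depth and error bound).** *Let A5.1 hold.*

- i. *Problem (1) has depth at most $n+1$.*
- ii. *There is an integer $N_0\ge2$ such that $S(\lambda)$ and $E$ are $\varepsilon$-close for every ladder $\lambda$ with $n+1$ rungs and every $\varepsilon$ such that $(\varepsilon,\lambda)\in C^{2n+3}_{N_0}$.*

*Proof.* Write $W=W'\times W''$ and $w=(w',w'')$, where $w''$ collects the linking variables. Then $\dim W''\le n$. Changing $w'$ does not affect $g$ or $q$. It changes $p$, $f-x_0$, $G$ and $h(y)-h(z)$ by at most $c:=2L+1$ times the size of the change. All of these are compared with $\delta$ in Definition 1. Hence

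$$|\theta(w',w'')-\theta(\omega,w'')|\le c\,\|w'-\omega\|\quad\text{for all }w\in W,\ \omega\in W'. \tag{7}$$

The function $\theta$ and the sets $E$ and $D^k$ are given by first-order formulas, so they are definable. Let $Z^k:=D^k\setminus\operatorname{cl}E$ and let $V^k$ be its projection onto $W''$. We claim that $\dim V^{k+1}<\dim V^k$ whenever $V^k\ne\emptyset$.

Fix a countable dense set $\Omega\subseteq W'$ and let $w\in Z^{k+1}$. Then $w\in Z^k$ and $\theta(w)>0$. There are $w_i\in D^k$ with $w_i\to w$ and $\theta(w_i)\to0$. Since $w\notin\operatorname{cl}E$, we have $w_i\in Z^k$ for large $i$. Choose $\omega\in\Omega$ with $c\|w'-\omega\|\le\theta(w)/3$. By (7),

$$\theta(\omega,w'')\ge\tfrac23\theta(w),\qquad\limsup_{i\to\infty}\theta(\omega,w_i'')\le\tfrac13\theta(w).$$

Thus the restriction of $\theta(\omega,\cdot)$ to $V^k$ is discontinuous at $w''$. It follows that $V^{k+1}$ is covered by the discontinuity sets of countably many definable functions on $V^k$. Theorem 1.i and Theorem 1.ii prove the claim.

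Since $\dim V^0\le n$, we obtain $V^{n+1}=\emptyset$. Hence $D^{n+1}=\operatorname{cl}E$, which is item i.

For item ii, consider the definable set

$$A:=\{(\varepsilon,\lambda)\in(0,1)^{2n+3}: S(\lambda)\text{ and }E\text{ are }\varepsilon\text{-close}\}. \tag{8}$$

It is large by item i and Theorem 2, so Lemma 1 applies. $\square$

For a feasible problem, item ii says that the Hausdorff distance between $S(\lambda)$ and $E$ is at most $\delta_1^{1/N_0}$, once $\delta_1$ is small and each tolerance is at most the $N_0$-th power of the previous one. We now state the convergence theorem.

**Theorem 4 (Convergence).** *Let A5.1 hold. There is an integer $N^*$, depending on the instance, with the following property. For all $N\ge N^*$ and $\varepsilon\in(0,1/N^*]$, Algorithm 1 with*

$$\delta_j=\varepsilon^{N^{2j-1}},\qquad\eta_j=\varepsilon^{N^{2j}},\qquad j=1,\dots,n+1,$$

*solves Problem (1) to accuracy $\varepsilon$. The number of iterations is at most*

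$$1+(n+1)\big(1+8L\operatorname{diam}(\bar U)\,\varepsilon^{-N^{2n+2}}\big)^{n_u}.$$

*Proof.* Take $N_0$ from Theorem 3 and let $N^*:=2N_0+1\ge5$. Write $r=(\varepsilon,\lambda)$, so that $r_{i+1}=r_i^N$ and $r_i\le1/4$. Let $r'$ be $(\varepsilon,\lambda^-)$ or $(\varepsilon,\lambda^+)$. Then $r_i/4\le r_i'\le4r_i$, and therefore

$$r'_{i+1}\le4r_i^N\le r_i^{N-1}\le(r_i^2)^{N_0}\le(r_i')^{N_0}.$$

Also $r_1'=\varepsilon\le1/N_0$. Hence $r'\in C^{2n+3}_{N_0}$, and both $S(\lambda^-)$ and $S(\lambda^+)$ are $\varepsilon$-close to $E$. Lemma 3 and Proposition 1.i complete the proof. $\square$

The threshold need not be known in order to obtain convergence.

**Corollary 2.** *For $N=2,3,\dots$, run Algorithm 1 with the ladder of Theorem 4 and $\varepsilon=1/N$. On every instance satisfying A5.1, all but finitely many of these runs solve Problem (1) to accuracy $1/N$.*

**Remark 2.** No threshold works for all instances. Let $\bar U=[0,1]$, $q=u^d$ and $G=u$, and let all other data vanish. Then $E=W$, whereas $S(\delta,\eta)=\emptyset$ for $\delta^d<\eta<1$. Corollary 2 also does not tell the user when the threshold has been passed.

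### 5.1. Zero Tolerance

The point returned in Theorem 4 is close to a feasible one but need not be feasible itself. For exact feasibility in the limit, fix an integer $N\ge1$ and consider the infinite ladder

$$\delta_j=2^{-j},\qquad\eta_j=2^{-Nj},\qquad j=1,2,\dots$$

The *zero-tolerance variant* of Algorithm 1 uses the rungs $j\le t$ in iteration $t$ and omits Line 5. The exponent $N$ acts like the exponent of an exact penalty in subanalytic optimization; see Dedieu (1992).

**Theorem 5.** *The zero-tolerance variant has the following properties.*

- i. *For continuous data and any $N$, every accumulation point of $(w^t)$ belongs to $E$.*
- ii. *Let A5.1 hold and let $\hat x\in X$ satisfy $\xi(\hat x)<\infty$. For all sufficiently large $N$, every master problem is feasible, and every accumulation point $(x_0^*,x^*)$ satisfies $x^*\in X$ and $\xi(x^*)\le x_0^*\le\xi(\hat x)$.*

*In particular, if A5.1 holds, $v^*$ is finite and attained, and $N$ is sufficiently large, then every accumulation point solves Problem (1).*

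*Proof.* The bound on $|U_j|$ in the proof of Proposition 1 holds for the entire run. Hence, for each $j$, we have $v_j^t\le\eta_j/2$ for all large $t$. By Proposition 1.iii, every accumulation point $w^*$ lies in the closed set $S(2\delta_j,\eta_j/4)$. This holds for all $j$, so $\theta(w^*)=0$ and $w^*\in E$.

For item ii, let $\hat w:=(\xi(\hat x),\hat x)\in E$. The set $\{(\delta,\eta)\in(0,1)^2:\hat w\in S(\delta,\eta)\}$ is definable, and it is large by Lemma 2. By Lemma 1, it contains $C^2_K$ for some $K$. Monotonicity in $\delta$ gives

$$\hat w\in S(\delta,\eta)\quad\text{whenever }\delta<1\text{ and }\eta\le(\delta/K)^K.$$

If $N\ge1+K(2+\log_2K)$, this applies to $(\delta_j/2,2\eta_j)$ for all $j\ge1$. By Proposition 1.ii, $\hat w$ is feasible for every master problem, so $x_0^t\le\xi(\hat x)$ for all $t$. Item i gives the remaining claims. $\square$

This is the counterpart of Lefebvre (2026, Theorem 12) for tame nonconvex followers and decision-dependent uncertainty.

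### 5.2. Mixed-Integer Linear Data

For linear data, valid tolerances can be fixed in advance.

**A5.2.** *The boxes have rational endpoints, and each of $f,G,g,h,p,q$ is a maximum of finitely many rational affine functions. The total binary encoding length is $\ell$.*

**Theorem 6.** *There is an integer polynomial $b=b(\ell)$, independent of the instance, such that the following holds under A5.2. Let $\kappa:=2^{-2b-6}$ and $\varepsilon\in(0,\kappa]$. Then Algorithm 1 with*

$$\delta_j=\varepsilon\kappa^{2j-1},\qquad\eta_j=\varepsilon\kappa^{2j},\qquad j=1,\dots,n+1,$$

*solves Problem (1) to accuracy $\varepsilon$. If the problem is feasible, then $v^*$ is the only fraction with denominator at most $2^b$ within $\varepsilon$ of the returned value, whether or not $v^*$ is attained.*

*Proof.* Call a subset of $\mathbb R^d$ *$b$-linear* if it is a finite Boolean combination of linear inequalities whose coefficients and right-hand sides are integers of absolute value at most $2^b$. The number of inequalities is not restricted. In particular, the boxes are $O(\ell)$-linear, including their integer ranges.

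We first show that a coordinate projection of a $b$-linear set is $b'$-linear with $b'=(d+1)(b+\log_2(d+1))$. The set is a finite union of solution sets of systems $A_1v+A_2s\le\beta$ in which some rows are strict. Here, $s$ is to be eliminated. By Motzkin's transposition theorem (Schrijver 1986, Section 7.8), such a system has a solution $s$ if and only if

$$\mu^\top A_1v\le\mu^\top\beta$$

for every extreme ray $\mu$ of $\{\mu\ge0:\mu^\top A_2=0\}$, with strict inequality if $\mu$ is positive on a strict row. An extreme ray has at most $d+1$ nonzero entries. By Cramer's rule, these can be scaled to integers of size at most $d!\,2^{bd}$. The new coefficients are therefore at most $(d+1)!\,2^{b(d+1)}\le2^{b'}$ in absolute value.

The set $E$ and the relation $w\in S(\delta,\eta)$ arise from $O(\ell)$-linear sets through three nested quantifier blocks, over $u$, $y$ and $z$. The set $A$ in (8) needs two more. The projection of $E$ onto $x_0$ needs one more. All dimensions are $O(\ell)$, so both sets are $b$-linear for a fixed polynomial $b=b(\ell)$.

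Let $\kappa_0:=2^{-b-2}$ and

$$T:=\{r\in(0,1)^{2n+3}: r_1\le\kappa_0,\ r_{i+1}\le\kappa_0r_i\text{ for all }i<2n+3\}.$$

On $T$, a nonzero form $a_0+\sum_ia_ir_i$ with integers $|a_i|\le2^b$ has the sign of its first nonzero coefficient, because $2^b\kappa_0/(1-\kappa_0)<1$. Hence $T$ is contained in $A$ or disjoint from it. Both sets are large, so $T\subseteq A$. Since $16\kappa\le\kappa_0$, the points $(\varepsilon,\lambda^\pm)$ belong to $T$, and Lemma 3 applies.

Finally, a finite $v^*$ is a boundary point of a $b$-linear subset of $\mathbb R$. It is therefore a fraction with denominator at most $2^b$. Two distinct such fractions differ by at least $2^{-2b}>2\varepsilon$. $\square$

## 6. LOWER BOUNDS ON THE NUMBER OF TOLERANCES

### 6.1. Sharpness of the Depth Bound

Example 1 rules out rungs with $\eta_j>\delta_j$. We now show that $n$ admissible rungs do not suffice, even without uncertainty.

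**Theorem 7.** *For every $n\ge1$, there is a mixed-integer linear bilevel problem with $n$ continuous linking variables such that $v^*=1$, whereas $\operatorname{val}S(\lambda)=0$ for every admissible ladder with at most $n$ rungs. Its depth is exactly $n+1$.*

*Proof.* Let $\bar X=[0,1]^n$, $\bar U=\{0\}$ and $p=q=G=0$. The follower chooses $y=(s,c,b)\in[0,1]\times\{0,1\}\times\{0,1\}^n$ and solves

$$\max\ s\quad\text{s.t.}\quad s-c\le0,\quad s-x_i-b_i\le0,\quad x_i+b_i-1\le0,\quad i=1,\dots,n.$$

Thus $h=-s$, and $g$ is the maximum of the left-hand sides. The leader's cost is $f=c$.

Given $x$, set $c=1$, and set $b_i=1$ exactly when $x_i=0$. Then $s=\min_i(x_i+b_i)>0$ is feasible. Every optimal follower decision therefore has $s>0$ and $c=1$. Hence $v^*=1$.

Let $\lambda$ be admissible with $k\le n$ rungs. Put $x_j:=\eta_j$ for $j\le k$ and $x_j:=0$ otherwise. We show that $y=(\eta_j,0,0)$ is a $(\delta_j,\eta_j)$-response at $w=(0,x)$. It has $f=0$ and $g=\eta_j\le\delta_j$, so (2) holds. A competitor $(s',c',b')$ in (3) satisfies $x_j+b_j'-1<\eta_j$, which forces $b_j'=0$. Then $s'<x_j+\eta_j=2\eta_j$. The competitor thus improves on $y$ by less than $\eta_j\le\delta_j$, and (3) holds.

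Hence $(0,x)\in S(\lambda)$. Theorem 2 gives $\operatorname{val}D^n=0$, so the depth exceeds $n$. By Theorem 3, it equals $n+1$. $\square$

### 6.2. Arbitrary Methods on Smooth Data

Without tameness, Corollary 1 uses $2k$ nested limits at depth $k$. We show that this number belongs to the problem and not to our algorithm.

Let $\mathcal C\subseteq[0,1]$ be the Cantor set and let $a\in C^\infty(\mathbb R^3)$ be nonnegative. For $\alpha\in\mathcal C$, consider the instance

$$\bar X=\bar U=\bar Y=[0,1],\quad p=q=G=0,\quad f=y,\quad h=-uy,\quad g=a(\alpha,x,u)\,y, \tag{9}$$

with optimal value $v^*(\alpha)$. The uncertainty set is fixed, the recourse is complete, and the follower solves a linear program in one variable.

**Definition 4.** *An $m$-limit method for the family (9) is a collection of continuous functions $M_r:\mathcal C\to\mathbb R$, $r\in(0,1)^m$, such that, for every $\alpha$ and every $\varepsilon>0$, we have $|M_r(\alpha)-v^*(\alpha)|<\varepsilon$ for $1\gg r_1\gg\dots\gg r_m$.*

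Continuity is automatic for finite-precision methods. Consider a deterministic procedure that, for fixed $r$, stops after finitely many requests for approximate values of the data or their derivatives. By uniform continuity, each request can be answered from finitely many ternary digits of $\alpha$. With these answers, the output is a locally constant function of $\alpha$.

Algorithm 1 is such a procedure if it is run on a fine interpolant of the data with a fixed tie-breaking rule, and if the output "infeasible" is read as the number $2$. By Corollary 1, it gives a $2k$-limit method whenever all instances in (9) have depth at most $k$.

**Theorem 8.** *The following statements hold.*

- i. *For every $k\ge1$, there is a nonnegative $a\in C^\infty(\mathbb R^3)$ such that all instances in (9) have depth at most $k$ and no $m$-limit method with $m<2k$ exists.*
- ii. *There is a nonnegative $a\in C^\infty(\mathbb R^3)$ such that $\alpha\mapsto v^*(\alpha)$ is not Borel measurable and no $m$-limit method exists for any $m$.*

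We use the Borel hierarchy. The class $\Sigma^0_1$ consists of the open sets, $\Pi^0_m$ of the complements of $\Sigma^0_m$ sets, and $\Sigma^0_{m+1}$ of the countable unions of $\Pi^0_m$ sets. We need three facts from Kechris (1995, Sections 7, 14 and 22).

- For every $m$, some subset of $\mathcal C$ is $\Pi^0_m$ but not $\Sigma^0_m$.
- Some $\Pi^0_2$ subset of $\mathcal C\times\mathcal C$ has a non-Borel projection.
- Every non-empty, compact, metrizable, zero-dimensional space without isolated points is homeomorphic to $\mathcal C$.

The next lemma shows that one unit of depth encodes two levels of this hierarchy.

**Lemma 4.** *Let $k\ge1$ and let $P\subseteq\mathcal C$ be $\Pi^0_{2k}$. There is an upper semicontinuous function $\psi:\mathcal C\times\mathcal C\to[0,1]$ such that each $\psi(\alpha,\cdot)$ has depth at most $k$, and has a zero if and only if $\alpha\in P$.*

*Proof.* For $k=1$, write $P=\bigcap_lO_l$ with $O_l$ open, and set $\psi(\alpha,c):=\sup_l2^{-l}\mathbf 1[\alpha\notin O_l]$. This function is upper semicontinuous. It is constant in $c$, so it has depth one.

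Now let $P$ be $\Pi^0_{2k+2}$. Write $P=\bigcap_l\bigcup_iP_{li}$ with $\Pi^0_{2k}$ sets $P_{li}$, and let $\psi_{li}$ be given by induction. Let $K:=(\mathbb N\times\mathcal C)\cup\{\infty\}$ be the one-point compactification. Define

$$\psi_l(\alpha,(i,c)):=\psi_{li}(\alpha,c),\qquad\psi_l(\alpha,\infty):=1,$$

and, for $v\in K^{\mathbb N}$,

$$\psi(\alpha,v):=\sup_l2^{-l}\psi_l(\alpha,v_l).$$

Each $\psi_l$ is upper semicontinuous. So is $\psi$, being a uniform limit of finite maxima of such functions.

Fix $\alpha$, omit it from the notation, and let $Z_l$ be the zero set of $\psi_l$. The zero set of $\psi$ is $\prod_lZ_l$, which is non-empty if and only if $\alpha\in P$.

Each set $\{i\}\times\mathcal C$ is open and closed in $K$. The induction hypothesis therefore gives $D^k(\psi_l)\subseteq\operatorname{cl}Z_l\cup\{\infty\}$. A sequence along which $\psi_l\to0$ eventually avoids the point $\infty$, so $D^{k+1}(\psi_l)\subseteq\operatorname{cl}Z_l$.

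If $\psi\to0$ along a sequence, then $\psi_l\to0$ along its $l$-th components. By induction on $j$, this gives $D^j(\psi)\subseteq\prod_lD^j(\psi_l)$. Hence

$$D^{k+1}(\psi)\subseteq\prod_l\operatorname{cl}Z_l=\operatorname{cl}\prod_lZ_l,$$

and $\psi$ has depth at most $k+1$. Finally, we identify $K^{\mathbb N}$ with $\mathcal C$ by a homeomorphism. $\square$

*Proof of Theorem 8.* For item i, choose $P\subseteq\mathcal C$ that is $\Pi^0_{2k}$ but not $\Sigma^0_{2k}$, and take $\psi$ from Lemma 4. For item ii, choose open sets $O_l\subseteq\mathcal C\times\mathcal C$ whose intersection has a non-Borel projection $P$ onto the first factor, and set $\psi(\alpha,c):=\sup_l2^{-l}\mathbf 1[(\alpha,c)\notin O_l]$. In both cases, $\psi$ is upper semicontinuous, and $\psi(\alpha,\cdot)$ has a zero exactly when $\alpha\in P$.

*The instances.* For $x\in[0,1]$, let $\pi(x)$ be the set of points of $\mathcal C$ nearest to $x$, and put

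$$\bar\psi(\alpha,x):=\max\Big\{\operatorname{dist}(x,\mathcal C),\ \max_{c\in\pi(x)}\psi(\alpha,c)\Big\}.$$

Since $\pi$ has a closed graph, $\bar\psi$ is upper semicontinuous. It extends $\psi$ and has the same zeros. If $x_i\to x$ and $\bar\psi(\alpha,x_i)\to0$, then any $c_i\in\pi(x_i)$ satisfy $c_i\to x$ and $\psi(\alpha,c_i)\to0$. Thus $\bar\psi(\alpha,\cdot)$ and $\psi(\alpha,\cdot)$ have the same set $D^1$, and hence the same depth.

The set $\{(\alpha,x,u)\in\mathcal C\times[0,1]^2:u\le\bar\psi(\alpha,x)\}$ is closed in $\mathbb R^3$. By Whitney's theorem, it is the zero set of a nonnegative $C^\infty$ function $a$. In (9), the follower must then choose $y=1$ if $0<u\le\bar\psi(\alpha,x)$. For every other $u$, the decision $y=0$ is optimal. Hence $\xi(x)=0$ if $\bar\psi(\alpha,x)=0$, and $\xi(x)=1$ otherwise. It follows that

$$v^*(\alpha)=0\ \text{ for }\alpha\in P,\qquad v^*(\alpha)=1\ \text{ for }\alpha\notin P. \tag{10}$$

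*The depth in item i.* Let $w\in S(\delta,\eta)$ and take $u=\bar\psi(\alpha,x)$. Then $z=1$ is a competitor, so a response $y$ satisfies $y\le x_0+\delta$ and $u(1-y)\le\delta$. This gives $u(1-x_0)\le2\delta$, and therefore

$$\theta(w)\ge\tfrac12(1-x_0)\,\bar\psi(\alpha,x).$$

By induction on $j$, every $w\in D^j$ with $x_0<1$ satisfies $x\in D^j(\bar\psi(\alpha,\cdot))$. For $j=k$, such an $x$ is a limit of points with $\xi=0$, so $w\in\operatorname{cl}E$. Points with $x_0=1$ belong to $E$. Thus the depth is at most $k$.

*The number of limits.* Let $(M_r)$ be an $m$-limit method, and write $M_{i_1,\dots,i_m}$ for its member with $r_l=1/i_l$ and integers $i_l\ge2$. Let the quantifiers $Q_1,\dots,Q_m$ alternate between "for all but finitely many" and "for infinitely many", starting with the former. We claim that

$$\alpha\in P\iff Q_1i_1\cdots Q_mi_m:\ M_{i_1,\dots,i_m}(\alpha)<\tfrac12,$$

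and that the same holds with $\le$ in place of $<$.

Indeed, if $\alpha\in P$, then (10) gives $M<\frac12$ with "for all but finitely many" in every position. This implies both versions of the right-hand side. If $\alpha\notin P$, then $M>\frac12$ holds with "for all but finitely many" in every position. This implies the negation of both versions.

The two quantifiers have the forms $\exists\forall$ and $\forall\exists$ over the integers. Merging adjacent quantifiers of the same kind leaves $m+1$ alternating blocks, of which the first is existential. Use the open condition if the last block is existential, and the closed condition otherwise. This shows that $P$ is $\Sigma^0_{m+1}$.

In item i, this forces $m\ge2k$. In item ii, it is impossible for every $m$, and (10) shows that $v^*$ is not Borel measurable. $\square$

## 7. CONCLUSION

For bounded robust bilevel problems with tame data, the regularity assumptions of earlier CCG theory can be replaced by a change in the algorithm: each first-stage decision is tested with $n+1$ widely separated pairs of tolerances. This number is sharp. For continuous data, the depth determines exactly how many pairs recover the closure of the feasible set. For smooth data, no deterministic finite-precision method improves on the corresponding number of limits in the worst case.

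The tolerances in Theorems 4 and 6 are very small, and we make no claim about practical running times. It remains open to choose the rungs adaptively with good guarantees, and to find the sharp number of rungs for pessimistic followers and for more than two stages.
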